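# Variational Stochastic Complexities of Gaussian Mixtures with Growing Dimension and Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian learning of a Gaussian mixture is often run in high dimension with many redundant components. The known asymptotics of its stochastic complexity, however, keep the dimension $M$, the number of components $K$ and the Dirichlet hyperparameter $\phi_0$ fixed as the sample size $n$ grows.

We prove upper and lower bounds that are uniform in all four quantities. They hold whenever $n$ exceeds $M+K\phi_0$ by a polylogarithmic factor, so the model may have far more parameters than samples. For $\phi_0=O(M)$ and $M+K\phi_0\le n^{1-\varepsilon}$, they determine the variational stochastic complexity with relative error $O(\log\log n/\log n)$. We also show that the known threshold $\phi_0=(M+1)/2$ for eliminating redundant components fails when $M$ grows polynomially. If $K$ grows polynomially too, it splits into two larger thresholds. Between them lies a third phase, in which the number of components in use grows as an explicit power of $n$.

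**Keywords:** Gaussian mixture model, variational Bayesian learning, stochastic complexity, high dimension, phase transition

## 1. Introduction

Gaussian mixtures are a standard tool for clustering and density estimation. Since the number of clusters is rarely known, one commonly fits too many components and lets the learning method discard the surplus. The resulting model is non-regular, and its Bayesian evidence is not governed by the number of parameters (Watanabe, 2001). In practice the evidence is often replaced by its variational Bayesian approximation (Attias, 1999), whose negative logarithm is called the variational stochastic complexity.

Watanabe and Watanabe (2006) bounded this quantity for a mixture of $K$ components in $R^M$, when the true distribution has $K_0\le K$ components. After subtraction of the empirical entropy, their upper bound is $\overline\lambda\log n+O(1)$, where
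$$\overline\lambda=(K-K_0)\min\Big\{\phi_0,\frac{M+1}2\Big\}+\frac{MK_0+K_0-1}2$$
and $\phi_0$ is the hyperparameter of the Dirichlet prior. Their lower bound has a smaller coefficient in general, and it contains an unevaluated likelihood ratio.

Wang and Yang (2024) obtained matching coefficients for exponential family mixtures with a compact parameter space. Pham, Le and Ho (2026), also for a compact parameter space, analyzed the terms of order one and derived weak limits below, at and above the threshold $\phi_0=(M+1)/2$. These are the closest results to ours. They treat $M$ and $\phi_0$ as fixed and $K$ as bounded. Non-asymptotic results exist for related questions, such as the risk of tempered variational posteriors (Chérief-Abdellatif and Alquier, 2018) and the accuracy of the mean field approximation in topic and block models (Zhong, Mukherjee and Sen, 2025).

In this paper, $M$, $K$ and $\phi_0$ may all depend on $n$, and the means range over the whole of $R^M$. Our main theorem gives an explicit formula for the variational stochastic complexity, with a remainder of order at most $(M+K\phi_0)\log\log n$. For bounded $\phi_0$ this remainder is additive in $M$ and $K$, although the model has about $MK$ parameters. The formula reduces to $\overline\lambda\log n+O(1)$ for a fixed model, and in general differs from it at leading order under polynomial growth. A second theorem determines how many components the optimal variational posterior uses in high dimension. It has three phases in place of the two known ones.

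Sections 2 to 4 introduce the model, Bayesian learning and the variational stochastic complexity. Section 5 states the two theorems, which are proved in Sections 6 and 7. Sections 8 and 9 contain the discussion and the conclusion. The lemmas are proved in the Appendix.

## 2. Gaussian Mixture Models

Let $g$ be the standard normal density on $R^M$. We consider the model
$$p(x|\theta)=\sum_{k=1}^Ka_k\,g(x-\mu_k),\qquad \theta=\{a_k,\mu_k\}_{k=1}^K,$$
where $a_k\ge0$, $\sum_ka_k=1$ and $\mu_k\in R^M$. Each datum has a hidden label, which equals $k$ with probability $a_k$. Given the label $k$, the datum has density $g(x-\mu_k)$.

For a measure $\rho$ on $R^M$ we write $\rho*g=\int g(\cdot-\mu)\,d\rho(\mu)$, and we call $\rho$ the mixing measure of $\rho*g$.

## 3. Bayesian Learning

Let $X^n=\{x_1,\dots,x_n\}$ be independent samples from a true density $p_0$. The prior $\varphi(\theta)$ is the product of the Dirichlet density proportional to $\prod_ka_k^{\phi_0-1}$ and the normal densities
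$$\pi(\mu_k)=\Big(\frac{\xi_0}{2\pi}\Big)^{M/2}\exp\Big(-\frac{\xi_0\|\mu_k-\nu_0\|^2}2\Big),\qquad k=1,\dots,K.$$
The Bayesian stochastic complexity and the empirical entropy are
$$F(X^n)=-\log\int\varphi(\theta)\prod_{i=1}^np(x_i|\theta)\,d\theta,\qquad S(X^n)=-\sum_{i=1}^n\log p_0(x_i).$$
The symbol $E$ denotes the expectation over $X^n$.

## 4. Variational Bayesian Learning

### 4.1 The Variational Bayesian Framework

Let $Y^n$ denote the hidden labels. Variational Bayesian learning minimizes the free energy
$$\sum_{Y^n}\int Q(Y^n)r(\theta)\log\frac{Q(Y^n)r(\theta)}{p(X^n,Y^n|\theta)\varphi(\theta)}\,d\theta$$
over distributions $Q$ and $r$. The minimum $\overline F(X^n)$ is the variational stochastic complexity, and it is at least $F(X^n)$. Its normalized version is $\overline F_0(X^n)=\overline F(X^n)-S(X^n)$.

### 4.2 Stochastic Complexity of Variational Bayes

An *assignment* is an $n\times K$ matrix $y=(y_{ik})$ with nonnegative entries and row sums one. The *count* of component $k$ is $n_k=\sum_iy_{ik}$. The following reduction is standard.

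**Lemma 1** *We have $\overline F(X^n)=\min_yF[y]$, where*
$$F[y]=\sum_{i,k}y_{ik}\log y_{ik}+\log\frac{\Gamma(n+K\phi_0)}{\Gamma(K\phi_0)}-\sum_k\log\frac{\Gamma(n_k+\phi_0)}{\Gamma(\phi_0)}-\sum_k\log I_k,\tag{1}$$
$$I_k=\int\prod_ig(x_i-\mu)^{y_{ik}}\pi(\mu)\,d\mu=\Big(1+\frac{n_k}{\xi_0}\Big)^{-M/2}\max_\mu\Big\{e^{-\xi_0\|\mu-\nu_0\|^2/2}\prod_ig(x_i-\mu)^{y_{ik}}\Big\}.\tag{2}$$

We denote the maximizer in eq.(2) by $\overline\mu_k$.

## 5. Main Results

Fix $B\ge1$. We assume the following conditions.

**(i)** The true density is $p_0(x)=\sum_{j=1}^{K_0}a_j^*g(x-\mu_j^*)$ with $K_0\le K$, and
$$a_j^*\ge1/B,\qquad\|\mu_j^*-\mu_l^*\|\ge1/B\quad(j\ne l),\qquad\|\mu_j^*-\nu_0\|^2\le BM.$$

**(ii)** The hyperparameters satisfy $\phi_0\ge1/B$ and $1/B\le\xi_0\le B$.

Every fixed true mixture and fixed prior satisfy these conditions for some $B$. Note that $K_0\le B$. Throughout, $C,c,C_0,C_1,\dots$ are positive constants that depend **only on $B$**. The unnumbered ones may change from line to line.

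Define
$$\Lambda_1=(K-K_0)\phi_0\log\frac n{K\phi_0}+\frac{MK_0+K_0-1}2\log n,\qquad\Lambda_2=\frac{MK+K-1}2\log\frac nK,$$
and put
$$\Lambda=\min\{\Lambda_1,\Lambda_2\},\qquad\Delta=M+K\phi_0,\qquad L=2+\min\{M,\log n\}.$$

**Theorem 2 (Main Result)** *There are constants $C_0$ and $C$ with the following property. Assume (i), (ii) and*
$$n\ge L^{C_0}(M\log n+K\phi_0).\tag{3}$$
*Then, for every $t>0$,*
$$\Lambda-C(\Delta\log L+t)\le\overline F_0(X^n)\le\Lambda+C\Delta.\tag{4}$$
*The upper bound holds for every sample, and the lower bound holds with probability at least $1-e^{-t}$.*

**Corollary 3** *Under the same assumptions, $E|\overline F_0(X^n)-\Lambda|\le C\Delta\log L$. In particular:*

*(a) For fixed $\varepsilon>0$, uniformly over $\Delta\le n^{1-\varepsilon}$ and $\phi_0\le M/\varepsilon$,*
$$E\Big|\frac{\overline F_0(X^n)}\Lambda-1\Big|=O\Big(\frac{\log\log n}{\log n}\Big).$$

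*(b) For fixed $M$ and $\phi_0$ there is $c'>0$ such that, uniformly over $K_0\le K\le c'n$,*
$$E\Big|\overline F_0(X^n)-\overline\lambda\log\frac nK\Big|=O(K).$$

The first assertion follows by integrating over $t$. In (a), both $\Lambda_1$ and $\Lambda_2$ are at least a constant multiple of $\Delta\log n$. In (b), $L$ is bounded and $\Lambda=\overline\lambda\log(n/K)+O(K)$.

**Remark.** Let $\phi_0=1$ and $M=K=n^{2/3}$, so that the model has about $n^{4/3}$ parameters. Corollary 3 gives $\overline F_0(X^n)\sim(\frac13+\frac{K_0}2)n^{2/3}\log n$. The formula $\overline\lambda\log n$ would give the coefficient $1+\frac{K_0}2$.

Next we count the components in use. For an assignment that minimizes $F[y]$, let $\widehat K$ be the number of $k$ with $n_k\ge1$. We write $\overline F^{(K)}$ for $\overline F(X^n)$ when the number of components needs to be shown.

**Theorem 4** *Let $n\to\infty$ under (i) and (ii) with fixed $B$. Suppose that $\Delta\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and that*
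$$M=n^{\alpha+o(1)},\qquad K=n^{\kappa+o(1)},\qquad2\phi_0/M\to\beta,$$
*where $\alpha>0$, $\kappa\ge0$ and $0\le\beta<\infty$. The following statements hold for any choice of minimizer.*

*(a) If $\beta<\frac1{1-\alpha}$, then with probability tending to one $\widehat K=K_0$ and*
$$0\le\overline F^{(K_0)}+\log\frac{\Gamma(n+K\phi_0)\Gamma(K_0\phi_0)}{\Gamma(K\phi_0)\Gamma(n+K_0\phi_0)}-\overline F^{(K)}\le e^{-cM}.\tag{5}$$

*(b) If $\frac1{1-\alpha}<\beta<\frac{1-\kappa}{1-\kappa-\alpha}$, then*
$$\frac{\log\widehat K}{\log n}\to1-\frac{\alpha\beta}{\beta-1}\in(0,\kappa)\quad\text{in probability.}$$

*(c) If $\beta>0$ and $\beta>\frac{1-\kappa}{1-\kappa-\alpha}$, then $\widehat K/K\to1$ in probability.*

When $\beta>0$, the assumption on $\Delta$ implies $\alpha+\kappa<1$, so the denominators in (b) and (c) are positive.

## 6. Proof of Theorem 2

By translation we take $\nu_0=0$. We abbreviate
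$$\phi=\phi_0,\qquad\xi=\xi_0,\qquad\gamma=\frac{M+1}2,\qquad u=\log\frac n{K\phi}.$$
By increasing $C_0$, we may assume that $n/K$ and $n/(K\phi)$ exceed any given constant.

### 6.1 The Cost of a Component

Put
$$A=\log\frac{\Gamma(n+K\phi)}{\Gamma(K\phi)}-n\log n+n,\qquad f(N)=N\log N-N-\log\frac{\Gamma(N+\phi)}{\Gamma(\phi)}.$$
Then eq.(1) becomes
$$F[y]-S(X^n)=A+\sum_kf(n_k)-\log W(y),\qquad W(y)=\frac{\prod_kI_k}{\prod_ip_0(x_i)}\prod_{i,k}\Big(\frac{n_k}{ny_{ik}}\Big)^{y_{ik}},\tag{6}$$
where factors with $y_{ik}=0$ equal one. Observe that $F[y]-A$ is unchanged when a zero column is added to $y$ or deleted from it.

Stirling's formula for $\log\Gamma(x)$ has an error between $0$ and $1/(12x)$. Since $0\le N\log(1+\phi/N)\le\phi$, it gives
$$\Big|f(N)+\Big(\phi-\frac12\Big)\log\Big(1+\frac N\phi\Big)\Big|\le C\phi\quad(N\ge0),\qquad\Big|A-K\phi u+\frac12\log n\Big|\le CK\phi.\tag{7}$$
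Consequently, for $N\ge1$,
$$\Big|f(N)+\frac M2\log\Big(1+\frac N\xi\Big)-G(N)\Big|\le C(M+\phi),\qquad G(N)=\gamma\log N-\phi\log\Big(1+\frac N\phi\Big).\tag{8}$$
We regard $G(N)$ as the cost of a component with count $N$.

### 6.2 Lemmas

The first lemma supplies the upper bounds.

**Lemma 5** *Assume eq.(3). For every sample and every integer $J$ with $K_0\le J\le K$,*
$$\overline F_0(X^n)\le A+J\,G(n/J)+CJ(M+\phi).$$

For the lower bound, let $H(p)^2=\int(\sqrt p-\sqrt{p_0})^2dx$ and $d(\mu)=\min_j\|\mu-\mu_j^*\|$. Let $V_j$ be the set of points whose nearest true mean is $\mu_j^*$, with ties broken by the index. The next lemma uses test functions that vanish to second order at the true means, a device familiar from moment comparisons for mixtures (Wu and Yang, 2020).

**Lemma 6** *Let $p=\rho*g$, where $\rho$ is a probability measure on $R^M$. Then*
$$\int\min\{d(\mu)^2,1\}\,d\rho(\mu)\le C\,2^{M/2}H(p),\qquad|\rho(V_j)-a_j^*|\le C\sqrt{H(p)}.$$

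Let $\ell(p)=\prod_ip(x_i)/p_0(x_i)$. We bound this ratio by combining three known tools: slicing by Hellinger distance (Wong and Shen, 1995), the Hermite expansion of a Gaussian mixture (as in Wu and Yang, 2020), and bases of nearly maximal volume, also called barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 7** *Fix $0<\delta\le1/2$, a measure $\rho$ of total mass $|\rho|\le1$, true means $m_1,\dots,m_J$ (repetitions allowed), and $R_1,\dots,R_J\ge1$. Consider all densities*
$$p=\rho*g+\sum_{k=1}^Ja_kg(\cdot-m_k-v_k)+\Big(1-|\rho|-\sum_{k=1}^Ja_k\Big)p_0$$
*with $a_k\ge0$, $\sum_ka_k\le1-|\rho|$ and $\|v_k\|=d(m_k+v_k)\le R_k$. Then*
$$E\sup_p\Big\{e^{\delta nH(p)^2/2}\,\ell(p)^{1-\delta}\Big\}\le\frac C\delta\prod_{k=1}^J\Big(\frac{C(R_k^2+L)}\delta\Big)^{M+1}.$$

Applying Lemma 7 to all components would produce an error of order at least $MK$, which can be far larger than $\Lambda$. We therefore maximize only over the components with large counts, and integrate over the others.

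Let $b\ge1$ be a number to be chosen later, and distinguish two cases.

- **(I)** If $M<(\log n)^{b+2}$, put $L_*=M+2$ and $\delta=1/(2M)$.
- **(II)** If $M\ge(\log n)^{b+2}$, put $L_*=\log n$ and $\delta=1/2$.

Let $N_*=L_*^b$. Component $k$ is *large* if $n_k>N_*$, and *small* otherwise. A large component is *remote* if we are in case (II) and $d(\overline\mu_k)^2>40\log(Bn)$. An assignment is *covering* if, for each $j$, the large non-remote components with $\overline\mu_k\in V_j$ have total count at least $a_j^*n/4$. Let $\iota(y)=0$ if $y$ is covering, and $\iota(y)=1$ otherwise.

**Lemma 8** *There are constants $C_1$ and $c_1$, independent of $b$, with the following property. If $n\ge C_1$ and $K(N_*+2)\le n/(4B)$, then with probability at least $1-e^{-t}$ every assignment satisfies*
$$F[y]-S(X^n)\ge A+\sum_{k\ \mathrm{large}}\{G(n_k)-C_1M\log L_*\}-C_1(K\phi\log N_*+t)+c_1\delta n\,\iota(y).$$

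### 6.3 Upper and Lower Bounds

**Proof of Theorem 2** We begin with the upper bound. Lemma 5 with $J=K_0$ and $J=K$, together with eq.(7), gives
$$\overline F_0(X^n)\le\Lambda_1+C\Delta,\qquad\overline F_0(X^n)\le\Lambda_2+CK(M+\phi).$$
If $\phi>\gamma/4$, then $K(M+\phi)\le C\Delta$ and we are done. If $\phi\le\gamma/4$, then $u\le2\log(n/K)$ yields
$$\Lambda_2-\Lambda_1=(K-K_0)\Big(\gamma\log\frac nK-\phi u\Big)-\Big(K_0\gamma-\frac12\Big)\log K\ge\gamma\Big(\frac{K-K_0}2-K_0\log K\Big)\ge-CM,$$
so the first of the two bounds suffices.

For the lower bound, fix $b=8C_1+4$. Then
$$\frac\gamma4\log N_*\ge C_1M\log L_*+\gamma.\tag{9}$$
In both cases $L_*\le L^{b+2}$ and $1/\delta\le2L_*$. Hence, for $C_0$ large enough, eq.(3) implies
$$\frac n{4BK}\ge\max\{N_*+2,\phi\},\qquad c_1\delta n\ge\Lambda_1+\frac12\log n.$$
For the second inequality we used $K\phi u\le\sqrt{nK\phi}$.

Let $y$ be a minimizer. On the event of Lemma 8,
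$$\overline F_0(X^n)\ge K\phi u-\frac12\log n+\sum_{k\ \mathrm{large}}\{G(n_k)-C_1M\log L_*\}-C(K\phi\log L+t)+c_1\delta n\,\iota(y).\tag{10}$$
We consider three possibilities.

*The assignment is not covering.* Jensen's inequality gives $\sum_k\phi\log(1+n_k/\phi)\le K\phi(u+1)$. With eqs.(9) and (10), we obtain
$$\overline F_0(X^n)\ge c_1\delta n-\frac12\log n-C(K\phi\log L+t).\tag{11}$$
This is at least $\Lambda_1-C(\Delta\log L+t)$.

*The assignment is covering and $\phi\le\gamma/2$.* By eq.(9), every summand in eq.(10) is at least $\gamma-C\phi$. Let $J_j$ be the number of large components with $\overline\mu_k\in V_j$. The largest of them has count at least $n/(4BJ_j)$, so it satisfies
$$G(n_k)\ge\gamma\log n-\gamma\log(4BJ_j)-\phi u-\phi\log(2K).$$
Since $J_j-1\ge\log J_j$, the other $J_j-1$ summands compensate for the term $-\gamma\log J_j$. Thus $V_j$ contributes at least $\gamma\log n-\phi u-C\Delta\log L$ to the sum. Adding over $j$ gives $\overline F_0(X^n)\ge\Lambda_1-C(\Delta\log L+t)$.

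*The assignment is covering and $\phi>\gamma/2$.* Now $KM\le4K\phi$, so the terms $C_1M\log L_*$ add up to at most $C\Delta\log L$. A large component with $n_k<\phi$ has $G(n_k)\ge-\phi$. Let $J$ be the number of the other large components. For these, put $s_k=\log(n_k/\phi)\ge0$. Then
$$G(n_k)\ge\gamma\log\phi+(\gamma-\phi)s_k-\phi.$$
At least $K_0$ of them have $s_k\ge u-\log(4B)$. If $\phi\le\gamma$, we keep these $K_0$ terms and bound each remaining term below by $-C\phi$. If $\phi>\gamma$, we use
$$\sum_ks_k\le J\log\frac n{J\phi}\le Ju+K.$$
In either case,
$$\sum_{k\ \mathrm{large}}G(n_k)\ge\min_{J'\in\{K_0,K\}}J'\Big(\gamma\log\frac nK-\phi u\Big)-CK\phi.$$
After adding $K\phi u-\frac12\log n$, the two candidates in the minimum become $\Lambda_1-K_0\gamma\log K$ and $\Lambda_2-\frac12\log K$. Since $\gamma\log K\le2K\phi$, the lower bound in eq.(4) follows. ∎

## 7. Proof of Theorem 4

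For large $n$, eq.(3) holds and we are in case (II). In this section, primed constants may also depend on $\alpha,\beta,\kappa,\varepsilon$ and on the number $s$ introduced below. We work on a finite intersection of events whose probabilities tend to one. None of these events depends on the choice of minimizer.

### 7.1 Removing Components with Low Counts

Let $y$ be a minimizer. The upper bound in eq.(4) is $o(n)$, so eq.(11) with $t=\log n$ shows that $y$ is covering. Hence each $V_j$ contains the mean of a non-remote component $k(j)$ with
$$n_{k(j)}\ge\frac n{4B\widehat K}\ge cn^\varepsilon.\tag{12}$$

Write $x_i=\mu^*_{j(i)}+z_i$, where $j(i)$ is the true label and the $z_i$ are independent standard normal vectors. A noncentral chi-square variable is stochastically larger than the central one. Chi-square tail bounds and a union bound therefore allow us to assume, for all $i\ne i'$,
$$\|z_i\|^2\le M+M^{2/3},\qquad\|x_i\|^2\ge M-M^{2/3},\qquad\|x_i-x_{i'}\|^2\ge2(M-M^{2/3}).\tag{13}$$
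As the components $k(j)$ are not remote, $\|x_i-\overline\mu_{k(j(i))}\|^2\le M+2M^{2/3}$ for large $n$.

Let $\eta=\min\{\alpha/4,\varepsilon/2\}$ and $\mathcal D=\{k:n_k\le n^\eta\}$. Define $y'$ by moving, in each row $i$, all the mass in the columns of $\mathcal D$ to column $k(j(i))$. We compare the terms of eq.(1) for $y$ and $y'$.

The first term increases by at most $\sum_{k\in\mathcal D}n_k\log(en/n_k)$. This follows from Jensen's inequality and the bound $(x\log x)'\le1$ on $(0,1]$. The Gamma terms do not increase, because $\log\Gamma$ is convex and mass moves to columns with larger counts.

For the receiving columns, we use their old means in eq.(2). Their terms $-\log I_k$ then increase by at most
$$\frac M2\log2\pi+\frac M2+M^{2/3}+CMn^{-\varepsilon}$$
per unit of mass received.

For $k\in\mathcal D$, the term $-\log I_k$ disappears. Its value was
$$\frac{Mn_k}2\log2\pi+\frac M2\log\Big(1+\frac{n_k}\xi\Big)+\frac{\sum_{i<i'}y_{ik}y_{i'k}\|x_i-x_{i'}\|^2+\xi\sum_iy_{ik}\|x_i\|^2}{2(n_k+\xi)}.$$
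By eq.(13) and $\sum_iy_{ik}^2\le n_k\min\{n_k,1\}$, this is at least
$$n_k\Big(\frac M2\log2\pi+\frac{M-M^{2/3}}2\Big)+\frac M2\Big\{-\log(1-q)-q\min\{n_k,1\}\Big\},\qquad q=\frac{n_k}{n_k+\xi}.$$
Since $-\log(1-q)\ge q+q^2/2$, the expression in braces is at least $c\min\{n_k,1\}$. Also $n^\eta(M^{2/3}+Mn^{-\varepsilon})=o(M)$. Altogether,
$$0\le F[y']-F[y]\le\sum_{k\in\mathcal D}\Big\{n_k\log\frac{en}{n_k}-cM\min\{n_k,1\}\Big\}.$$

A summand with $n_k<1$ is at most $ne^{-cM}$. A summand with $1\le n_k\le n^\eta$ is at most $-cM/2$, so there is no such summand. It follows that $y'$ has exactly $\widehat K$ nonzero columns, that their counts $n_k'$ exceed $n^\eta$, and, with a smaller $c$, that
$$F[y']\le\overline F(X^n)+e^{-cM}.\tag{14}$$

### 7.2 Counting the Remaining Components

Apply Lemma 8 with $t=2\log n$ to each of the models with $K_0,\dots,K$ components. All these bounds hold together with probability at least $1-K/n^2$. We use the one for $\widehat K$ components on $y'$, with its zero columns deleted. Since $\phi\le C'M$, eq.(14) and Lemma 5 give
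$$\sum_{k:\,n_k'>0}G(n_k')-C'\widehat KM\log\log n\le J\,G(n/J)+C'JM\qquad(K_0\le J\le K).\tag{15}$$
Moreover, uniformly in $x\in[0,1]$,
$$\frac{G(n^x)}{\gamma\log n}\to\zeta(x)=x-\beta\max\{x-\alpha,0\}.$$

**(a)** Here $\zeta$ is positive on $[\eta,1]$, so $G(n_k')\ge c'M\log n$ for every nonzero column. By eq.(12), the $K_0$ columns $k(j)$ satisfy $G(n'_{k(j)})\ge G(n)-\gamma\log(4B\widehat K)$. Also $G(n/K_0)\le G(n)+C'M$. Eq.(15) with $J=K_0$ therefore gives
$$(\widehat K-K_0)\log n\le C'\widehat K\log\log n.$$
Since $\widehat K\ge K_0$ and $K_0\le B$, this forces $\widehat K=K_0$ for large $n$.

Write $A_K$ for $A$ to show the number of components. Adding and deleting zero columns, we get
$$\overline F^{(K)}-A_K\le\overline F^{(K_0)}-A_{K_0}\le F[y']-A_K.$$
Together with eq.(14), this proves eq.(5).

**(b)** Now $\beta>1$. Put $x_*=\alpha\beta/(\beta-1)$. The function $\zeta$ is positive on $(0,x_*)$ and negative beyond $x_*$, and the hypothesis means $1-\kappa<x_*<1$.

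Fix a small $s>0$ and take $J=\lfloor n^{1-x_*-s}\rfloor$, which lies between $K_0$ and $K$. The right side of eq.(15) is at most $-c'JM\log n$. Every $G(n_k')$ is at least $-C'M\log n$, so $\widehat K\ge c'J$.

On the other hand, at most $n^{1-x_*+s}$ columns have counts above $n^{x_*-s}$. All other nonzero columns have $G(n_k')\ge c'M\log n$. Since the left side of eq.(15) is negative, $\widehat K\le C'n^{1-x_*+s}$. As $s$ is arbitrary, (b) follows.

**(c)** Now $x_*<1-\kappa$, so $G(n/K)\le-c'M\log n$. Also $\phi>\gamma$ for large $n$. We claim that
$$G(N)\ge G(n/K)-\phi-\phi NK/n\qquad(N\ge1).$$
For $N<\phi$, this follows from $G(N)\ge-\phi$. For $N\ge\phi$, it follows from $G(N)\ge G(n/K)-(\phi-\gamma)\log(NK/n)-\phi$.

Summing over the nonzero columns gives $\sum_kG(n_k')\ge\widehat KG(n/K)-2K\phi$. Eq.(15) with $J=K$ then yields $(K-\widehat K)\log n\le C'K\log\log n$. ∎

## 8. Discussion

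### 8.1 Lower Bound

For a fixed model, Corollary 3(b) gives $E[\overline F_0(X^n)]=\overline\lambda\log n+O(1)$ under the original normal prior. This contains eq.(31) of Watanabe and Watanabe (2006), which they derived conditionally on two conjectures. The coefficient agrees with that of Wang and Yang (2024) for compact parameter spaces.

For a fixed model on a compact space, the weak limits of Pham, Le and Ho (2026) describe fluctuations of order one, which Theorem 2 does not address. The gain in Theorem 2 is uniformity. It covers a number of components proportional to $n$ in fixed dimension, and it allows $M$ and $K$ to be nearly linear in $n$ at the same time.

### 8.2 Effect of Hyperparameters

Comparing $\Lambda_1$ with $\Lambda_2$, an empty component costs about $\phi_0\log(n/(K\phi_0))$, while a component in full use costs about $\frac{M+1}2\log(n/K)$. In a fixed model the two logarithms are equivalent, which produces the threshold $(M+1)/2$. When $M$ grows polynomially and $\phi_0$ is of order $M$, they differ by a constant factor.

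For example, take $M=n^{1/4}$ and $K=n^{1/2}$. By Theorem 4, all redundant components are eliminated if $\lim\phi_0/M<2/3$, and almost all components are used if $1<\lim\phi_0/M<\infty$. For $\phi_0=3M/4$, the number in use is $n^{1/4+o(1)}$.

### 8.3 Applications of the Bounds

Under the assumptions of Theorem 4(a), $\overline F^{(K')}-A_{K'}$ is nonincreasing in $K'$. Hence eq.(5) holds simultaneously with $K$ replaced by every $K'$ between $K_0$ and $K$. For $K'>K_0$, its Gamma term is at least $\log(1+1/K_0)$. So, with probability tending to one, the variational criterion prefers $K_0$ to every larger order up to $K$. Up to an exponentially small error, the margin depends on neither the data nor the dimension.

Our results concern the global minimum of the free energy, and do not show that the iterative algorithm reaches it. We have not treated growing $K_0$ or the two boundary values of $\beta$. We also do not know whether the factor $\log L$ in eq.(4) is necessary.

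## 9. Conclusion

We have bounded the variational stochastic complexity of Gaussian mixtures uniformly in the sample size, the dimension, the number of components and the Dirichlet hyperparameter. The bounds identify the leading term even for models with many more parameters than samples. In high dimension, redundant components are eliminated beyond the classical threshold, and a phase of partial use appears when the number of components also grows polynomially.

## Appendix A.

### Proof of Lemma 1

Given $Q$, let $y_{ik}$ be the probability that datum $i$ has label $k$. The minimum of the free energy over $r$ is
$$\sum_{Y^n}Q(Y^n)\log Q(Y^n)-\log\int\varphi(\theta)\prod_{i,k}\{a_kg(x_i-\mu_k)\}^{y_{ik}}d\theta.$$
For given marginals, the first term is smallest when $Q$ is a product. The Dirichlet integral then gives eq.(1), and completing the square gives eq.(2). ∎

### Proof of Lemma 5

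Split each true component into $\lfloor J/K_0\rfloor$ or $\lceil J/K_0\rceil$ equal parts, so that $p_0=\sum_{k\le J}w_kg(\cdot-m_k)$ with $c/J\le w_k\le C/J$. Take $y_{ik}=w_kg(x_i-m_k)/p_0(x_i)$ for $k\le J$, and leave the other columns zero. Using $\mu=m_k$ in eq.(2), we obtain
$$F[y]-S(X^n)\le A+\sum_{k\le J}f_k(n_k)+CJM,$$
where
$$f_k(N)=N\log(nw_k)-nw_k-\log\frac{\Gamma(N+\phi)}{\Gamma(\phi)}+\frac M2\log\Big(1+\frac N\xi\Big).$$

Each $f_k$ is concave. The inequality $0<\log x-\Gamma'(x)/\Gamma(x)<1/x$ gives $|f_k'(nw_k)|\le CJ(M+\phi)/n$. Since $\sum_k|n_k-nw_k|\le2n$,
$$\sum_kf_k(n_k)\le\sum_kf_k(nw_k)+CJ(M+\phi).$$
Finally, eq.(8) and $|NG'(N)|\le\gamma+\phi$ give $f_k(nw_k)\le G(n/J)+C(M+\phi)$. ∎

### Proof of Lemma 6

Let $\rho_0$ be the true mixing measure and write $H=H(p)$. For $0<\lambda\le1/2$ and $m\in R^M$,
$$e^{-\lambda\|\mu-m\|^2/2}=(1-\lambda)^{-M/2}\int\exp\Big(-\frac{\lambda\|x-m\|^2}{2(1-\lambda)}\Big)g(x-\mu)\,dx.$$
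Since $\int|p-p_0|\le2H$, the integrals of the left side under $\rho$ and $\rho_0$ differ by at most $2^{1+M/2}H$.

Put $b_j(\mu)=1-\exp(-\|\mu-\mu_j^*\|^2/(4K_0))$. Any product $w$ of distinct $b_j$ equals one plus a combination of at most $2^{K_0}$ functions of the above form, with coefficients in $[-1,1]$. Hence
$$\Big|\int w\,d\rho-\int w\,d\rho_0\Big|\le C\,2^{M/2}H.\tag{16}$$
The product $\prod_jb_j$ vanishes at the true means. By the separation in (i), it is at least $c\min\{d(\mu)^2,1\}$. This proves the first inequality.

For the second, project onto a subspace of dimension $\min\{M,K_0\}$ that contains the true means. This preserves $\rho(V_j)$ and does not increase $H$, so we may assume $M\le K_0$. The function $w_j=\prod_{l\ne j}b_l$ is bounded and Lipschitz. It vanishes at $\mu_l^*$ for $l\ne j$, and $w_j(\mu_j^*)\ge c$. By the first inequality and Cauchy–Schwarz,
$$\Big|\int w_j\,d\rho-w_j(\mu_j^*)\rho(V_j)\Big|\le C\int\min\{d(\mu),1\}\,d\rho\le C\sqrt H.$$
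Since $\int w_j\,d\rho_0=w_j(\mu_j^*)a_j^*$ and $H\le\sqrt2$, eq.(16) completes the proof. ∎

### Proof of Lemma 7

Write $\tau=1-\delta$, $H=H(p)$, $\vartheta=(a_k,v_k)_{k\le J}$ and $\|h\|_*^2=\int|h|^2/p_0$.

*Step 1: expansion of the density.* The Hermite expansion is $g(x-v)=\sum_{l\ge0}g_l(x;v)$, where $g_l$ is a homogeneous polynomial of degree $l$ in $v$. It satisfies $\int g_l^2/g=\|v\|^{2l}/l!$, and $\int g_l=0$ for $l\ge1$.

Let $D_k=\lceil C_2(R_k^2+L)\rceil$ with $C_2\ge e^5$. For $r\ge1$, define
$$h_r=\sum_ka_k\sum_{rD_k<l\le(r+1)D_k}g_l(\cdot-m_k;v_k),$$
and let $h_0=p-p_0-\sum_{r\ge1}h_r$. For each $r\ge0$ and each $x$, $h_r(x)$ is a linear combination of $1$ and of products of $a_k$ with a monomial in $v_k$ of degree at most $(r+1)D_k$.

Since $p_0\ge g(\cdot-m_k)/B$, for $l>D_k$ we have
$$\|g_l(\cdot-m_k;v_k)\|_*\le\sqrt B\min\{\|v_k\|^2,1\}\Big(\frac{eR_k^2}l\Big)^{l/2}\le\sqrt B\min\{\|v_k\|^2,1\}\,e^{-2l}.$$
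By Lemma 6, $\sum_ka_k\min\{\|v_k\|^2,1\}\le\min\{C2^{M/2}H,1\}$. We use the first of these bounds if $M\le\log n$, and the second otherwise. For $C_2$ large enough, this gives
$$\|h_r\|_*\le(H+1/n)\,e^{-2r}\qquad(r\ge1).\tag{17}$$

*Step 2: expansion of the likelihood.* For complex $z$, put
$$p^z=p_0+\sum_{r\ge0}z^{r+1}h_r=p_0+z(p-p_0)+\sum_{r\ge1}(z^{r+1}-z)h_r.$$
For each $x$ this is entire in $z$. Moreover $p^1=p$ and $\int p^z=1$.

Let $\omega(s)=\min\{s,s^2\}$. For complex $w$ and $s,s'\ge0$,
$$|1+w|\le1+\mathrm{Re}\,w+2\omega(|w|),\qquad\omega(s+s')\le4\omega(s)+4s'^2,\qquad\omega(|s-1|)\le9(\sqrt s-1)^2.$$
Applying these with $w=p^z/p_0-1$, and using eq.(17), gives
$$\int|p^z|\le1+C(H^2+n^{-2})\qquad(|z|=e).$$

Expand $\prod_ip^z(x_i)/p_0(x_i)=\sum_{m\ge0}z^mT_m(\vartheta)$, so that $\ell(p)=\sum_mT_m$. For $s=1,2,\dots$, let $\Theta_s$ be the set of parameters with $s-1\le nH^2<s$. Cauchy's formula and independence give
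$$E|T_m(\vartheta)|\le e^{C_3s-m}\qquad(\vartheta\in\Theta_s).\tag{18}$$

*Step 3: suprema of polynomials.* Consider a monomial in $\vartheta$ that occurs in one of $T_0,\dots,T_m$. Its total degree in the $a_k$ is at most $m$. Its degrees $l_k$ in the $v_k$ satisfy $\sum_kl_k/D_k\le m$.

Divide each exponent of a coordinate of $v_k$ by $D_k$. There are $\prod_kD_k^M$ possible remainders. The quotients, together with the exponents of the $a_k$, form a vector of $J(M+1)$ nonnegative integers with sum at most $2m$. For $0<\epsilon\le1$, there are at most $e^{2\epsilon m}(1-e^{-\epsilon})^{-J(M+1)}$ such vectors. The number of monomials is therefore at most
$$Ve^{2\epsilon m},\qquad V=(2/\epsilon)^{J(M+1)}\prod_kD_k^M.$$

If $T$ is any random linear combination of $N$ fixed monomials, then
$$E\sup_{\Theta_s}|T|^\tau\le2N\sup_{\Theta_s}E|T|^\tau.\tag{19}$$
To see this, let $\Phi(\vartheta)\in R^N$ be the vector of monomials. It is bounded on $\Theta_s$. Choose points $\vartheta_j\in\Theta_s$ whose images form a basis of the span of $\Phi(\Theta_s)$, with volume at least half the supremum of such volumes. By Cramer's rule, every $\Phi(\vartheta)$ with $\vartheta\in\Theta_s$ has coefficients in $[-2,2]$ in this basis. Thus $\sup_{\Theta_s}|T|\le2\sum_j|T(\vartheta_j)|$. The points $\vartheta_j$ are not random and $x\mapsto x^\tau$ is subadditive, so eq.(19) follows.

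*Step 4: summation.* The integral $\int p^\tau p_0^{1-\tau}$ is convex in $\tau$. It equals $1-H^2/2$ at $\tau=1/2$ and $1$ at $\tau=1$. Hence it is at most $1-\delta H^2$, and $E\,\ell(p)^\tau\le e^{-\delta(s-1)}$ on $\Theta_s$.

Take an integer $C_4\ge2C_3+8$ and $\epsilon=\delta/(8C_4)$. For $m>C_4s$, eq.(18) gives $E|T_m|^\tau\le e^{-m/4}$ on $\Theta_s$. It follows that
$$E\Big|\sum_{m\le C_4s}T_m\Big|^\tau\le E\,\ell(p)^\tau+\sum_{m>C_4s}e^{-m/4}\le Ce^{-\delta s}.$$
Apply eq.(19) to this partial sum, and separately to each later $T_m$. We obtain
$$E\sup_{\Theta_s}\ell(p)^\tau\le CVe^{\delta s/4-\delta s}+2V\sum_{m>C_4s}e^{2\epsilon m-m/4}\le CVe^{-3\delta s/4}.$$
Multiplying by $e^{\delta s/2}$ and summing over $s$ gives the bound $CV/\delta$, as required. ∎

### Proof of Lemma 8

Let $J$ be the number of large components, and put
$$U(y)=\log W(y)+\sum_{k\ \mathrm{large}}\frac M2\log\Big(1+\frac{n_k}\xi\Big).$$
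By eq.(7), each small component has $f(n_k)\ge-C\phi\log N_*$. In view of eqs.(6) and (8), it suffices to show that, with probability at least $1-e^{-t}$, all assignments satisfy
$$U(y)\le C(JM\log L_*+K\log N_*+t)-c\delta n\,\iota(y).\tag{20}$$
No constant below depends on $b$. In both cases we use the inequality of arithmetic and geometric means,
$$\prod_k\Big(\frac{n_k\,g(x_i-\mu_k)}{ny_{ik}}\Big)^{y_{ik}}\le\sum_k\frac{n_k}ng(x_i-\mu_k).\tag{21}$$
Here $\mu_k=\overline\mu_k$ for large $k$, while $\mu_k$ is an integration variable for small $k$.

**Case (I).** Let $\tau=1-\delta$, and let $\pi_\tau$ be the centered normal density with precision $\tau\xi$. Completing the square gives
$$I_k^\tau=\Big(1+\frac{n_k}\xi\Big)^{\delta M/2}\int\prod_ig(x_i-\mu_k)^{\tau y_{ik}}\pi_\tau(\mu_k)\,d\mu_k.$$
We use this identity for the small components. Their prefactors are at most $CN_*$, because $\delta M/2=1/4$.

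Let $p$ be the mixture that puts weight $n_k/(n+K)$ on each large component, weight $\lceil n_k\rceil/(n+K)$ on each small component, and the remaining weight on $p_0$. The right side of eq.(21) is at most $(1+K/n)p(x_i)$.

If $y$ is not covering, the mixing measure of $p$ gives some $V_j$ a mass of at most $a_j^*/4+K(N_*+2)/n\le a_j^*/2$. By Lemma 6, $H(p)\ge c$ in that case, whatever the small means are. Hence, for every assignment,
$$e^{\tau U(y)+c\delta n\iota(y)}\le(CN_*)^K\int\sup\Big\{e^{\delta nH(p)^2/2}\,\ell(p)^\tau\prod_{k\ \mathrm{large}}e^{-\xi\|\mu_k\|^2/4}\Big\}\prod_{k\ \mathrm{small}}\pi_\tau(\mu_k)\,d\mu_k.\tag{22}$$
The supremum is over the weights and means of the large components. The right side depends on $y$ only through its *type*, by which we mean the set of large components and the integers $\lceil n_k\rceil$ of the small ones. There are at most $(N_*+3)^K$ types.

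Fix a type and the small means. Divide the range of each large mean according to its nearest true mean and the integer $s\ge1$ with $s-1\le d(\mu_k)^2<s$. By (i), $\|\mu_k\|^2\ge(s-1)/2-BM$ on that part. Apply Lemma 7 to each product of parts, with $\rho$ formed by the small components. The expectation of the supremum in eq.(22) is then at most
$$\frac C\delta\Big[K_0\sum_{s\ge1}\Big(\frac{C(s+L)}\delta\Big)^{M+1}e^{CM-cs}\Big]^J\le CM(M+2)^{CMJ}.$$
Here we used $L\le M+2$ and $\sum_ss^{M+1}e^{-cs}\le(CM)^{M+1}$. Fubini's theorem, Markov's inequality and a union bound over the types prove eq.(20).

**Case (II).** Divide the right side of eq.(21) by $p_0(x_i)$, and write the result as $r_i+r_i'+r_i''$. The three parts come from the large non-remote, the remote and the small components, respectively. Since $((1+r)/2)^2\ge\max\{r,1/4\}$ for $r\ge0$,
$$e^{U(y)}\le\prod_i\Big(\frac{1+r_i}2\Big)^2\cdot\prod_i(1+4r_i')\cdot\int\prod_i(1+4r_i'')\prod_{k\ \mathrm{small}}\pi(\mu_k)\,d\mu_k.\tag{23}$$
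We bound each factor, uniformly in $y$, with probability at least $1-e^{-t}/3$.

*First factor.* Let $n(1-\sigma)$ be the total count of the large non-remote components. Summing over these components, put
$$p=\frac1{2-\sigma}\Big\{p_0+\sum_k\frac{n_k}ng(\cdot-\overline\mu_k)\Big\}.$$
The factor equals $(1-\sigma/2)^{2n}\ell(p)^2$. Apply Lemma 7 with $\rho=0$, $\delta=1/2$ and $R_k^2=40\log(Bn)$. Take a union bound over the number of these components and their nearest true means. The logarithm of the factor is then at most
$$C(JM\log\log n+K+t)-n\{\sigma+H(p)^2\}.$$
Suppose that $y$ is not covering. Either $\sigma>1/2$, or the mixing measure of $p$ gives some $V_j$ a mass of at most $5a_j^*/6$. By Lemma 6, $\sigma+H(p)^2\ge c$ in both cases.

*Second factor.* Write $x_i=\mu^*_{j(i)}+z_i$ and condition on the true labels. For a nonempty set $\mathcal S$ of indices, put $\chi(\mathcal S)=\|\sum_{i\in\mathcal S}z_i\|^2/|\mathcal S|$, and put $\chi(\emptyset)=0$. For nonempty $\mathcal S$, this variable is chi-square with $M$ degrees of freedom, so $Ee^{\chi(\mathcal S)/4}=2^{M/2}$.

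Suppose that all indices in $\mathcal S$ have label $j$, and that $v=\mu-\mu_j^*$ satisfies $\|v\|^2>40\log(Bn)$. Then
$$\prod_{i\in\mathcal S}\frac{4g(x_i-\mu)}{p_0(x_i)}\le(4B)^{|\mathcal S|}\exp\Big(v\cdot\sum_{i\in\mathcal S}z_i-\frac{|\mathcal S|\|v\|^2}2\Big)\le\big(4Be^{-\|v\|^2/4}\big)^{|\mathcal S|}e^{\chi(\mathcal S)}\le n^{-8|\mathcal S|}e^{\chi(\mathcal S)}.$$
Expanding the second factor, we see that it is at most
$$Z_J=\sum\ \prod_{k\le J,\ j\le K_0}n^{-8|\mathcal S_{kj}|}e^{\chi(\mathcal S_{kj})}.$$
The sum is over families of disjoint sets $\mathcal S_{kj}\subset\{i:j(i)=j\}$. By subadditivity and independence,
$$EZ_J^{1/4}\le2^{JK_0M/2}(1+Jn^{-2})^n\le e\,2^{JK_0M/2}.$$
A union bound over $J\le K$ shows that the logarithm of the second factor is at most $C(JM+K+t)$.

*Third factor.* For a set $\mathcal S$ of indices, put
$$P_{\mathcal S}=\int\prod_{i\in\mathcal S}\frac{g(x_i-\mu)}{p_0(x_i)}\,\pi(\mu)\,d\mu,$$
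so that $EP_{\mathcal S}=1$. The third factor is at most
$$Z=\sum\prod_{k=1}^K(4N_*/n)^{|\mathcal S_k|}P_{\mathcal S_k},$$
where the sum is over disjoint sets $\mathcal S_1,\dots,\mathcal S_K$.

Let $m_0=\lceil8eN_*\rceil$. Let $Z'$ be the part of the sum in which every set has at most $m_0$ elements. Let $Z''$ be the part in which every nonempty set has more than $m_0$ elements. Then $Z\le Z'Z''$, and independence gives
$$EZ''\le\Big(1+\sum_{m>m_0}\frac{(4N_*)^m}{m!}\Big)^K\le2^K.$$

To bound $Z'$, note that $\pi*g$ is a normal density with covariance $\varsigma^2I$, where $\varsigma^2=1+1/\xi\ge1+1/B$. For nonempty $\mathcal S$, condition on one of its data and apply Jensen's inequality. This gives
$$E\sqrt{P_{\mathcal S}}\le\int\sqrt{(\pi*g)\,p_0}\le K_0\Big(\frac{2\varsigma}{1+\varsigma^2}\Big)^{M/2}\le K_0e^{-cM}.$$
Since $4N_*\le n$, and there are at most $n^{m_0}$ nonempty sets of size at most $m_0$,
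$$E\sqrt{Z'}\le(1+n^{m_0}K_0e^{-cM})^K\le2^K.$$
The last step holds for $n\ge C_1$, because $m_0\le23(\log n)^b$ and $M\ge(\log n)^{b+2}$. By Markov's inequality, $\log Z\le C(K+t)$ with the required probability.

Substituting the three bounds into eq.(23) proves eq.(20). ∎
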